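# One Partition, Three Algorithms — A Short Proof that DBSCAN\*, k-Center and Recursive Spectral Clustering Agree under the Density-Connectivity Distance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Beer et al. (KDD 2023) showed that DBSCAN\*, k-center and spectral clustering find the same clusters under the density-connectivity distance (dc-dist). We give a short, self-contained proof. Having dc-dist at most ε is an equivalence relation, and each method returns its classes. DBSCAN\* labels classes below its minimum cluster size as noise. For k-center, with k the number of classes, the proof is the pigeonhole principle. For recursive spectral clustering with the unnormalized Laplacian, it is one sum of squares. We need no cluster tree, no eigenbasis and no assumption about ties or uniqueness. The spectral part holds whenever similarity is a strictly decreasing function of the dc-dist. This includes the original row normalization, whose norm was left unspecified, when that norm is the maximum norm. For the ℓ₁ and ℓ₂ row norms, we show that the spectral claim is false.

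## CCS CONCEPTS

• **Information systems** → **Clustering**; • **Theory of computation** → **Unsupervised learning and clustering**.

## KEYWORDS

DBSCAN, k-center, Fiedler vector, ultrametric

## 1 INTRODUCTION

DBSCAN [7] grows clusters from dense points, k-center minimizes a covering radius, and spectral clustering cuts a graph along an eigenvector [13]. Beer et al. [3] connected these methods through the dc-dist. Their proof uses a merge-and-split argument for k-center, under a uniqueness assumption, and refers to an external theorem for the spectral part. Later work solves k-center on ultrametrics by farthest-first traversal of a cluster tree [6] and diagonalizes ultrametric Laplacians completely [14]. Both routes describe the entire hierarchy.

Our proof instead fixes a threshold ε. Call the classes of the relation "dc-dist at most ε" *blocks*. Each method then needs a single observation, listed in Table 1.

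| Method | Observation | Statement |
|---|---|---|
| DBSCAN\* | The blocks are the components of its neighborhood graph. | Thm. 3.1 |
| εDBC objective | Feasible partitions refine the blocks. | Thm. 3.2 |
| k-center | Cost at most ε means a center in every block. | Thm. 4.2 |
| Spectral clustering | On a set of diameter above ε, Fiedler vectors are constant on blocks. | Thm. 5.2 |

**Table 1: Outline of the proof. Theorem 5.3 collects the four results.**

In summary, we:

- prove the equivalence for DBSCAN\* with the minimum cluster size of [3], for k-center with k equal to the number of blocks, and for recursive spectral clustering on any strictly decreasing function of the dc-dist.
- cover k-center with q-coverage by the same argument, whenever all blocks have at least q points, and prove the converse direction from k to ε.
- prove that both tree algorithms of [3] choose optimal centers, using one invariant.
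- show on five points that the spectral claim fails for ℓ₁ and ℓ₂ row normalization, so the norm in [3] cannot be arbitrary.

The only outside result we use is the Rayleigh principle: the nonzero minimizers of $f^\top Lf/\|f\|^2$ for a symmetric operator $L$ are exactly the eigenvectors of its smallest eigenvalue.

## 2 THE BLOCKS OF THE DC-DIST

**Notation.** Let $(\mathcal X,\delta)$ be a finite metric space, for example a Euclidean dataset, and fix an integer $1\le\mu\le|\mathcal X|$. A point counts as its own first neighbor. Thresholds $\varepsilon\ge0$ are non-strict. This loses nothing, since on a finite set a strict positive threshold acts like a slightly smaller non-strict one.

### 2.1 The Distance

**Definition 2.1.** dc-dist [3]

The *core distance* $\operatorname{core}(x)$ is the $\delta$-distance from $x$ to its $\mu$-th nearest neighbor. The *mutual reachability distance* of $x\ne y$ is

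$$r(x,y)=\max\{\delta(x,y),\operatorname{core}(x),\operatorname{core}(y)\}.$$

The *dc-dist* $d(x,y)$ is the minimum, over all paths from $x$ to $y$ in the complete graph on $\mathcal X$, of the largest $r$-value of an edge on the path. We set $d(x,x)=0$.

### 2.2 Blocks

Let $G_\varepsilon$ be the graph on $\mathcal X$ that joins $x\neq y$ when $r(x,y)\le\varepsilon$.

**Lemma 2.2.** *We have $d(x,y)\le\varepsilon$ if and only if $x$ and $y$ lie in the same component of $G_\varepsilon$. In particular, $d(x,y)\le\varepsilon$ is an equivalence relation.*

*Proof.* Both conditions say that some path from $x$ to $y$ has $r\le\varepsilon$ on all its edges. □

For a nonempty $Y\subseteq\mathcal X$, let $\mathcal P_\varepsilon(Y)$ be the partition of $Y$ into the classes of this relation. We call them *blocks*. The dc-dist itself is always computed in $\mathcal X$.

## 3 DBSCAN\* RETURNS THE BLOCKS

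DBSCAN\* [4] under a distance $\rho$ calls a point *core* if at least $\mu$ points lie within $\rho$-distance $\varepsilon$ of it. It joins core points at $\rho$-distance at most $\varepsilon$ and forms the connected components. As in [3, footnote 1], the components with at least $\mu$ points are the *clusters*, and all other points are *noise*.

**Theorem 3.1.** *Under $\delta$ and under $d$, the DBSCAN\* clusters are exactly the blocks of $\mathcal P_\varepsilon(\mathcal X)$ with at least $\mu$ points.*

*Proof.* Under $\delta$, a point $x$ is core exactly when $\operatorname{core}(x)\le\varepsilon$. So DBSCAN\* builds $G_\varepsilon$ without its non-core points. Those points are isolated in $G_\varepsilon$ and exist only if $\mu\ge2$, so their blocks have fewer than $\mu$ points. Lemma 2.2 gives the claim.

Under $d$, the $\varepsilon$-neighborhood of a point is its block. So the core points are those in blocks with at least $\mu$ points, and two of them are joined exactly when they share a block. □

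### 3.1 The optimization criterion

The *εDBC objective* of [3] asks for a partition of $Y$ into as few parts as possible, each of $d$-diameter at most $\varepsilon$.

**Theorem 3.2.** *$\mathcal P_\varepsilon(Y)$ is the unique optimum of the εDBC objective on $Y$.*

*Proof.* A partition is feasible exactly when each part lies inside a block. It then has at least one part per block, with equality only if the parts are the blocks. □

When $Y$ is the set of core points under $\delta$, this optimum consists of the components formed by DBSCAN\*. This is Theorem 3.4 of [3].

## 4 k-CENTER RETURNS THE BLOCKS

### 4.1 k-center with and without q-Coverage

Fix $Y$ and an integer $1\le q\le|Y|$. Let $d_q(c)$ be the dc-dist from $c$ to its $q$-th nearest neighbor in $Y$. The *k-center problem with q-coverage* asks for a nonempty set $C\subseteq Y$ of at most $k$ centers that minimizes

$$\operatorname{cost}_q(C)=\max_{y\in Y}\ \min_{c\in C}\ \max\{d(y,c),\,d_q(c)\}.$$

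Clusters are formed by assigning each $y$ to a center that attains the inner minimum. Since $d_1(c)=0$, ordinary k-center is the case $q=1$.

**Lemma 4.1.** *We have $\operatorname{cost}_q(C)\le\varepsilon$ if and only if every block of $\mathcal P_\varepsilon(Y)$ contains a center and has at least $q$ points.*

*Proof.* The inequality $\max\{d(y,c),d_q(c)\}\le\varepsilon$ says that $c$ lies in the block of $y$ and that this block has at least $q$ points. □

**Theorem 4.2.**

1. *If $\mathcal P_\varepsilon(Y)$ has $k$ blocks, each with at least $q$ points, then every optimal solution with at most $k$ centers has the clusters $\mathcal P_\varepsilon(Y)$.*
2. *Conversely, let $k\ge1$ be arbitrary, let $\varepsilon$ be the optimal cost, and let $l\le k$ be the fewest centers that attain it. Then $\mathcal P_\varepsilon(Y)$ has exactly $l$ blocks, each with at least $q$ points, so (1) applies with $l$ centers.*

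*Proof.* (1) One center per block costs at most $\varepsilon$, and therefore so does any optimal $C$. By Lemma 4.1, $C$ meets all $k$ blocks, so it has exactly one center in each. For each point, the center in its own block gives a value at most $\varepsilon$, and every other center gives more.

(2) By Lemma 4.1, all blocks have at least $q$ points, and the sets of cost at most $\varepsilon$ are those that meet every block. The smallest such sets have $|\mathcal P_\varepsilon(Y)|$ elements. □

For $q=1$ and $l=k$, Theorems 3.1, 3.2 and 4.2 give Theorem 4.1 of [3]. The uniqueness of the optimal clustering, assumed there, is now a conclusion.

### 4.2 Computing the centers

The equivalence does not depend on how the centers are found. However, Lemma 4.1 also settles the two algorithmic results of [3], its Theorems 4.2 and 4.3.

**Proposition 4.3.** *On $\mathcal X$, Algorithm 1 of [3] returns an optimal k-center solution. When run on the pruned tree, as in Algorithm 4 of [3], it returns optimal centers for k-center with q-coverage.*

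Appendix A recalls both algorithms and gives the proof.

## 5 SPECTRAL CLUSTERING RETURNS THE BLOCKS

Let $W\subseteq\mathcal X$ have $m$ points and $d$-diameter $\Delta>0$. Let $\varphi:[0,\Delta]\to[0,\infty)$ be strictly decreasing. Define similarities $S_{xy}=\varphi(d(x,y))$ on $W$ and the Laplacian $L=D-S$, where $D$ is the diagonal matrix of row sums of $S$.

The matrix $L$ is symmetric and $L\mathbf 1=0$, so $L$ acts on $\mathbf 1^\perp$. A *Fiedler vector*, or first non-constant eigenvector, is an eigenvector for the smallest eigenvalue of $L$ on $\mathbf 1^\perp$. If that eigenvalue is $0$, one may also add a constant to the vector, which changes none of the equalities between its entries.

*Ultrametric Spectral Clustering* (USC) on $Y$ starts from the single part $Y$. While some part $W$ has diameter above $\varepsilon$, it takes a Fiedler vector $f$ on $W$ and splits $W$ into at least two nonempty parts, keeping points with equal $f$-values together. Splitting by sign is one such rule. The function $\varphi$, the vector $f$ and the rule may be chosen anew at every step.

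**Lemma 5.1.** *The Fiedler vectors on $W$ are exactly the nonzero $f\perp\mathbf 1$ with $f(x)=f(y)$ whenever $d(x,y)<\Delta$.*

*Proof.* All sums are over unordered pairs in $W$. Expanding the squares gives $f^\top Lf=\sum S_{xy}(f(x)-f(y))^2$ and, for $f\perp\mathbf 1$, also $m\|f\|^2=\sum(f(x)-f(y))^2$. Hence

$$f^\top Lf-m\,\varphi(\Delta)\,\|f\|^2=\sum_{\{x,y\}}\big(\varphi(d(x,y))-\varphi(\Delta)\big)\big(f(x)-f(y)\big)^2. \tag{1}$$

The right side is nonnegative. It vanishes exactly when $f(x)=f(y)$ for all pairs with $d(x,y)<\Delta$.

Some nonzero $f\perp\mathbf 1$ has this property. Indeed, let $t\ge0$ be the largest value of $d$ on $W$ below $\Delta$. Then $\mathcal P_t(W)$ has at least two blocks, and we take the indicator of one block minus its mean.

So the vectors in the statement are exactly the minimizers of $f^\top Lf/\|f\|^2$ on $\mathbf 1^\perp$, and the Rayleigh principle applies. □

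**Theorem 5.2.** *Every run of USC on $Y$ returns $\mathcal P_\varepsilon(Y)$.*

*Proof.* Fiedler vectors are non-constant, so a split is always possible, and there are fewer than $|Y|$ splits. A part is split only when $\Delta>\varepsilon$. By Lemma 5.1, points with $d(x,y)\le\varepsilon$ are therefore never separated. Points with $d(x,y)>\varepsilon$ end up separated, by the stopping rule. □

### 5.1 The similarity matrix

The similarity in [3] is

$$S_{xy}=1-\frac{d(x,y)}{\|d(x,\cdot)\|}, \tag{2}$$

where the norm is left unspecified and serves to scale the distances into $[0,1]$.

With the maximum norm, every row has norm $\Delta$. To see this, let $d(a,b)=\Delta$. If both $d(x,a)$ and $d(x,b)$ were smaller, Lemma 2.2 would give $d(a,b)<\Delta$. Thus (2) is the case $\varphi(t)=1-t/\Delta$, and Theorem 5.2 gives Proposition 5.1 of [3]. The theorem applies equally if the top-level matrix is restricted to each part, or if all rows are divided by one norm of the whole matrix.

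With the ℓ₁ or ℓ₂ row norm, (2) need not be symmetric, and Theorem 5.2 does not apply. Sec. 6 shows that the claim is false in those cases.

The cuts are also optimal. By Lemma 5.1, every pair across a two-way split $W=A\cup B$ has the least possible similarity $\varphi(\Delta)$. So the split minimizes the ratio $\sum_{x\in A,y\in B}S_{xy}/(|A||B|)$. For $\varphi(t)=1-t/\Delta$ it has weight $0$ and is a minimum cut.

### 5.2 The equivalence

**Theorem 5.3.** *Let $\varepsilon\ge0$. Let $Y$ be $\mathcal X$, or any nonempty union of blocks of $\mathcal P_\varepsilon(\mathcal X)$, and put $k=|\mathcal P_\varepsilon(Y)|$. Under the dc-dist, each of the following partitions $Y$ into $\mathcal P_\varepsilon(Y)$:*

1. *the optimum of the εDBC objective;*
2. *every optimal k-center solution;*
3. *every optimal k-center solution with q-coverage, if all blocks in $Y$ have at least $q$ points;*
4. *every run of USC with strictly decreasing similarity functions.*

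*The parts with at least $\mu$ points are exactly the DBSCAN\* clusters of $\mathcal X$ that lie in $Y$, under both $\delta$ and $d$. The other parts are noise.*

*Conversely, take any number of centers and any $q\le|Y|$. If an optimal solution has cost $\varepsilon$, and fewer centers cannot attain this cost, then its clusters are $\mathcal P_\varepsilon(Y)$.*

*Proof.* Combine Theorems 3.1, 3.2, 4.2 and 5.2. □

In particular, if DBSCAN\* finds at least one cluster, let $Y$ be its non-noise points and let $q=\mu$. Then all four methods return precisely the DBSCAN\* clusters.

## 6 A COUNTEREXAMPLE FOR OTHER ROW NORMS

Take $\mathcal X=\{0,2,6,8,13\}\subset\mathbb R$ with $\mu=2$ and $\varepsilon=4$. DBSCAN\* finds the cluster $\{0,2,6,8\}$ and labels $13$ as noise. The dc-dists are

$$\begin{pmatrix}0&2&4&4&5\\2&0&4&4&5\\4&4&0&2&5\\4&4&2&0&5\\5&5&5&5&0\end{pmatrix}.$$

Let $a$ be the common norm of the first four rows and $b$ the norm of the last. Define $S$ by (2), so that $(Lf)(x)=\sum_yS_{xy}(f(x)-f(y))$. Substitution gives the four eigenvectors in Table 2, which together with $\mathbf 1$ form a basis.

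| Eigenvector | Eigenvalue | ℓ₁: $a=15$, $b=20$ | ℓ₂: $a=\sqrt{61}$, $b=10$ |
|---|---|---|---|
| $(1,1,-1,-1,0)$ | $5-21/a$ | **3.600** | **2.311** |
| $(u,u,u,u,v)$ | $5-5/a-20/b$ | 3.667 | 2.360 |
| $(1,-1,0,0,0)$ and $(0,0,1,-1,0)$ | $5-17/a$ | 3.867 | 2.823 |

**Table 2: Nonzero eigenvalues of $L$, rounded. Here $u=1-5/a$ and $v=-4(1-5/b)$.**

The first eigenvalue is strictly the smallest of these exactly when $4b>5a$, which holds for both norms. The first non-constant eigenvector is then $(1,1,-1,-1,0)$. Every threshold cut of this vector separates $\{0,2\}$ from $\{6,8\}$ and so breaks the DBSCAN\* cluster.

Under the maximum norm, Lemma 5.1 gives the Fiedler vector $(1,1,1,1,-4)$, which removes only the noise point.

## 7 RELATED WORK

The dc-dist, the εDBC objective and the equivalence are due to Beer et al. [3]. The tools used here are classical. Our contribution is the short derivation of the equivalence from them, together with the counterexample in Sec. 6.

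### 7.1 Density-Connectivity

The correspondence between ultrametrics and nested partitions goes back at least to Johnson [11]. Campello et al. [4] identified DBSCAN\* with single linkage on the mutual reachability distance, and Gagolewski [9] gives a recent account. Lemma 2.2 and the first half of Theorem 3.1 restate this fact. Our Sec. 3 is close to Sec. 3 of [3], and the main savings are in Secs. 4 and 5.

### 7.2 k-Center

Fixing a radius and studying the threshold graph is the bottleneck method of Hochbaum and Shmoys [10]. Lemma 4.1 applies it where that graph is a disjoint union of cliques.

The closest later work is by Draganov et al. [6]. They represent an ultrametric by a lowest-common-ancestor tree and prove that farthest-first traversal is optimal on it. This also yields fast algorithms and extends to k-median and k-means, which we do not address. Theorem 4.2 needs neither the tree nor the traversal, and it describes every optimal solution with the fewest centers.

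### 7.3 Spectral Clustering

Balakrishnan et al. [2] determined the Fiedler vector of hierarchical block matrices. Lei et al. [12, Theorem 2.1] state this result for binary trees whose similarities increase strictly from parent to child. The dc-dist need not meet that hypothesis: for $\mathcal X=\{0,1,2\}$ and $\mu=3$, all three distances equal $2$.

Morán Ledezma [14, Proposition 3.2] allows arbitrary branching. He constructs eigenfunctions at every internal node of the ultrametric tree and computes their eigenvalues case by case. Lemma 5.1 also follows from that diagonalization by ordering the eigenvalues. Identity (1) replaces both steps.

The idea behind (1) is to subtract a complete graph. It is a weighted form of the classical fact that an $m$-vertex graph has Laplacian eigenvalue $m$ exactly when its complement is disconnected (see [1, 8]). Lei et al. [12] use a related comparison of Laplacians in their perturbation analysis. Cohen-Addad et al. [5] study the combinatorial counterpart, recursive cuts of similarity graphs generated from an ultrametric.

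## 8 CONCLUSION

The equivalence of Beer et al. follows from the transitivity of one relation. DBSCAN\* keeps its large classes, an optimal k-center solution with one center per class recovers all of them, and recursive Fiedler cuts never divide one. The last statement holds for every similarity that decreases strictly with the dc-dist, and it can fail when rows are rescaled by different factors.

## A PROOF OF PROPOSITION 4.3

**The algorithms.** Both work on the binary merge tree of Kruskal's algorithm for the weights $r$. Leaves have value $0$, and each inner node has the weight of its merging edge. Once all edges of weight at most $\varepsilon$ are processed, the subtrees built so far span the components of $G_\varepsilon$. By Lemma 2.2, $d(x,y)$ is thus the value of the lowest common ancestor of $x$ and $y$. Moreover, each block is the leaf set of a node, and hence an interval in the left-to-right order of the leaves.

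Algorithm 1 starts from singleton clusters, each its own center. At each node it concatenates the cluster lists of the children. While the list has more than $k$ entries, it merges two adjacent clusters whose centers are closest and keeps the left center.

Algorithm 4 first deletes all nodes with fewer than $q$ leaves below them, and then runs Algorithm 1. We represent each leaf of the pruned tree by any data point below it, which preserves the distances between these leaves. The final loop of Algorithm 4 only assigns points to clusters and does not affect $\operatorname{cost}_q$.

*Proof.* Treat Algorithm 1 as the case $q=1$, in which nothing is pruned. Let $\varepsilon$ be the optimal cost. By Lemma 4.1, $\mathcal P_\varepsilon(\mathcal X)$ has at most $k$ blocks, each with at least $q$ points. The node of each block therefore survives pruning, so each block contains a starting point.

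We claim that every cluster stays inside one block. This holds for singletons. Before a merge, the list has more than $k$ centers, so two of them share a block. Blocks are intervals, so two adjacent centers share a block. The closest adjacent pair thus has dc-dist at most $\varepsilon$, and the merged cluster lies in one block.

At the end there are at most $k$ centers, and each starting point shares a block with its center. So every block contains a center, and Lemma 4.1 gives cost at most $\varepsilon$. □
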